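# Convex Regions That Admit Centers of Maximal Monotone Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal E$ be a finite dimensional real inner product space and $\Omega$ a nonempty open convex subset of $\mathcal E\times\mathcal E$. We say that $\Omega$ admits centers if one fixed subset of $\Omega$ meets, in exactly one point, every maximal monotone set that meets $\Omega$. Shida, Shindoh and Kojima proved this property for the interior of $C\times C^*$, where $C$ is a proper convex cone. This paper determines all open convex sets that have it. The property is equivalent to a condition on the supporting hyperplanes of $\Omega$. It is also equivalent to the connectedness of every intersection of $\Omega$ with a maximal monotone set, and the nonempty intersections are then homeomorphic to $\mathcal E$. If $\dim\mathcal E\ge2$, a product admits centers exactly when its factors are invariant under addition of two mutually dual cones. If $\langle x,y\rangle\ge0$ on $\Omega$, all strictly feasible maximal monotone complementarity problems over the closure of $\Omega$ are solvable exactly when $\Omega$ admits centers and its closure contains the origin.

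**Key words** Center, Central Trajectory, Complementarity Problem, Maximal Monotone Set, Feasible Region

## 1 Introduction.

The centers followed by interior-point methods are intersection points. A monotone set, which carries the data of a problem, is cut by a surface which depends only on the sign constraints. For the nonnegative orthant the surface is given by $x_iy_i=\mu$. The intersection was studied by Megiddo [9] for linear problems, and by McLinden [8] and Güler [6] for maximal monotone operators. Shida, Shindoh and Kojima [18] treated every full dimensional, closed, pointed convex cone $C$, with dual cone $C^*$. Their Theorem 1.2 shows that if $F$ is a logarithmically homogeneous self-concordant barrier for $C$ and $\mu>0$, then the surface $y=-\mu F'(x)$ contains exactly one point of each maximal monotone set that meets $\operatorname{Int}C\times\operatorname{Int}C^*$. All these works start from a pair of dual cones, although the conclusion makes sense for any constraints on $(x,y)$. **We ask which convex constraints on $(x,y)$ allow such a surface, and give a necessary and sufficient condition.**

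Let $\mathcal E$ have dimension $n\ge1$. For $z=(x,y)\in\mathcal E\times\mathcal E$ put $Q(z)=\langle x,y\rangle$. A set $\mathcal M\subset\mathcal E\times\mathcal E$ is *monotone* if $Q(z-z')\ge0$ for all $z,z'\in\mathcal M$. It is *strictly monotone* if the inequality is strict for $z\ne z'$. Maximality refers to inclusion. We use the following conventions:

- $\Omega$ is a nonempty open convex subset of $\mathcal E\times\mathcal E$, and $K$ is its closure; and
- a maximal monotone set is called *strictly feasible* if it meets $\Omega$.

**Definition 1.1.** A set $H\subset\Omega$ is a *center surface* of $\Omega$ if $\mathcal M\cap H$ is a single point for every strictly feasible maximal monotone set $\mathcal M$. That point is the *center* of $\mathcal M$. We say that $\Omega$ *admits centers* if it has a center surface. ∎

The deciding condition is the following.

**(S)** If $(\bar x,\bar y)\in\partial\Omega$, $\langle a,b\rangle<0$ and
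$$\langle a,x-\bar x\rangle+\langle b,y-\bar y\rangle>0\quad\text{for all }(x,y)\in\Omega,$$
then $\langle x-\bar x,y-\bar y\rangle<0$ for all $(x,y)\in\Omega$.

Our main result is as follows.

**Theorem 1.2.** *The following are equivalent.*

(i) *$\Omega$ admits centers.*

(ii) *$\mathcal M\cap\Omega$ is connected for every strictly feasible maximal monotone set $\mathcal M$.*

(iii) *$\mathcal M\cap\Omega$ is homeomorphic to $\mathcal E$ for every strictly feasible maximal monotone set $\mathcal M$.*

(iv) *$\Omega$ satisfies* (S).

For $\operatorname{Int}C\times\operatorname{Int}C^*$ the condition (S) is vacuous, because a supporting pair has $a\in C^*$ and $b\in C$. Section 3 gives other examples, including a bounded one.

The center surfaces can also be described. Affine problems suffice to test them, and they determine the maximal monotone sets in return.

**Theorem 1.3.**

(1) *For a set $H\subset\Omega$ the following are equivalent.*

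- (a) *$H$ is a center surface.*
- (b) *$H$ meets every strictly feasible affine maximal monotone set in exactly one point.*
- (c) *$Q(h-h')<0$ for distinct $h,h'\in H$; the map $(x,y)\mapsto x-y$ has the same image on $H$ as on $\Omega$; and $\{h\in H:Q(h-z)\ge0\}$ is compact for every $z\in\Omega$.*

(2) *Assume that $\Omega$ admits centers. A set $N\subset\Omega$ meets every center surface in exactly one point if and only if $N=\mathcal M\cap\Omega$ for a strictly feasible maximal monotone set $\mathcal M$.*

When $x$ and $y$ are constrained separately, dual cones cannot be avoided.

**Theorem 1.4.** *Let $n\ge2$, and let $X,Y\subset\mathcal E$ be nonempty, open and convex. Then $X\times Y$ admits centers if and only if $X+C=X$ and $Y+C^*=Y$ for some closed convex cone $C$, which need not be pointed or full dimensional.*

Finally, consider the complementarity problem with joint constraints,
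$$\textbf{CP}:\quad\text{Find }(x,y)\in\mathcal M\cap K\text{ such that }\langle x,y\rangle=0. \tag{1}$$

**Theorem 1.5.** *Assume that $\langle x,y\rangle\ge0$ on $K$. The CP (1) has a solution for every strictly feasible maximal monotone set if and only if $0\in K$ and $\Omega$ admits centers. In that case there are a constant $\beta$ and center surfaces $H(\mu)$, $0<\mu\le1$, depending only on $\Omega$, with the following properties for every strictly feasible maximal monotone set $\mathcal M$.*

(i) *The solution set of (1) is compact and convex.*

(ii) *The point $z(\mu)$ of $\mathcal M\cap H(\mu)$ is continuous in $\mu$, and $Q(z(\mu))\le\beta\mu$.*

(iii) *As $\mu\searrow0$, $z(\mu)$ converges to a solution of (1).*

For $K=C\times C^*$, the surfaces in Theorem 1.5 need not be the barrier surfaces of [18]. Assertion (iii) therefore makes no claim about barrier trajectories.

For the orthant, assertion (iii) of Theorem 1.2 follows from the weighted centers of [6, 8]. Related interior-point maps were studied by Monteiro and Pang [12] for semidefinite problems, by Yoshise [20] for symmetric cones, and by Chua [2] for conic programs. These results concern products of dual cones. We know of no earlier characterization of the regions that admit centers, or of those with connected feasible sets.

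Several ideas below come from elsewhere. A center surface is an analogue, for the indefinite form $Q$, of a Cauchy surface in relativity. Theorem 1.3 (1) is modeled on the criteria of Geroch [5]; see Troubat [19] for global hyperbolicity in higher signature. Lemma 2.4 adapts the extension arguments of Debrunner and Flor [3] and Minty [11], with slack terms added to control the surface at infinity. The convergence argument for Theorem 1.5 is that of the viscosity method for fixed points [13]. Theorem 1.2 (iii) may be compared with Ricceri's theorem [15] that the fixed points of a contraction with closed convex values form an absolute retract. That theorem does not apply here, since our maps are only nonexpansive.

## 2 Proofs of Theorems 1.2–1.5

We use Minty's coordinates $p=(x+y)/2$, $q=(x-y)/2$, and write $z=(p;q)$. Put
$$[z,z']=\langle p,p'\rangle-\langle q,q'\rangle,\qquad \|z\|^2=|p|^2+|q|^2 .$$
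Then $Q(z)=[z,z]=|p|^2-|q|^2$. Let $W$ be the projection of $\Omega$ to the $q$-space; it is open and convex. Let $K_q=\{p:(p;q)\in K\}$. The *graph* of a map $v$ defined on part of the $q$-space means the set of points $(v(q);q)$.

Three facts are used repeatedly.

- **(F1)** The maximal monotone sets are exactly the sets $\{(p;u(p)):p\in\mathcal E\}$ with $u:\mathcal E\to\mathcal E$ nonexpansive (Minty [10]).
- **(F2)** Two distinct points with $Q(z-z')\ge0$ lie on an affine maximal monotone set, which can be taken strictly monotone if $Q(z-z')>0$. Indeed, take $u$ affine, with a linear part of rank at most one and norm $|q-q'|/|p-p'|$.
- **(F3)** $Q$ is strictly convex in $p$ and strictly concave in $q$. In particular it has no local maximum or minimum.

The functional $\langle a,x\rangle+\langle b,y\rangle$ equals $[w,z]$ for a vector $w$ with $Q(w)=4\langle a,b\rangle$. Call $w$ an *inner normal* at $\bar z\in\partial\Omega$ if $[w,z-\bar z]>0$ for all $z\in\Omega$. Then (S) says:
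$$\text{if }Q(z-\bar z)\ge0\text{ for some }z\in\Omega,\text{ then every inner normal }w\text{ at }\bar z\text{ has }Q(w)\ge0. \tag{2}$$

The first lemma produces intersection points.

**Lemma 2.1.** *Let $H$ be the graph of a continuous map $v:W\to\mathcal E$, and let $z_0\in\Omega$. If $\{h\in H:Q(h-z_0)\ge0\}$ is compact, then every maximal monotone set containing $z_0$ meets $H$.*

*Proof:* Write $z_0=(p_0;q_0)$, and represent the maximal monotone set by $u$ as in (F1). The set
$$S=\{q\in W:|v(q)-p_0|\ge|q-q_0|\}$$
is compact. Choose a continuous $\chi:\mathcal E\to[0,1]$ with compact support in $W$ and $\chi=1$ on $S$. The map
$$q\mapsto q_0+\chi(q)\bigl(u(v(q))-q_0\bigr),$$
taken to be $q_0$ outside $W$, is continuous and bounded. By Brouwer's theorem it has a fixed point $q$, and $q\in W$ because $q_0\in W$. Since $u(p_0)=q_0$,
$$|q-q_0|\le|u(v(q))-q_0|\le|v(q)-p_0|.$$
Thus $q\in S$, so $\chi(q)=1$ and $q=u(v(q))$. ∎

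The next lemma gives the necessity of (S) wherever it is needed.

**Lemma 2.2.** *Suppose that* (S) *fails. Then there are strictly feasible maximal monotone sets $\mathcal M_1,\mathcal M_2,\mathcal M_3$ such that $\mathcal M_3$ is strictly monotone and $\mathcal M_3\cap K$ is the disjoint union of $\mathcal M_1\cap K$ and $\mathcal M_2\cap K$.*

*Proof:* By (2) and (F3), there are $\bar z\in\partial\Omega$, an inner normal $w$ at $\bar z$ with $Q(w)=-1$, and $z_1\in\Omega$ with $Q(z_1-\bar z)>0$. Translations and linear bijections preserving $Q$ do not affect the assertion. Extending $w$ to an orthonormal basis for $[\cdot,\cdot]$, we may assume that
$$\bar z=0,\qquad K\subset\{(p;q):\langle e,q\rangle\ge0\},\qquad |e|=1 .$$
Write $z_1=(p_1;q_1)$. Since $|q_1|<|p_1|$, there are $\kappa\in(0,1)$ and $r>0$ with $|q_1|<\kappa(|p_1|-r)$. Choose $t\in(0,1)$ so small that
$$t|q_1+e|<\kappa(r-t|p_1|),\qquad |q_1|+t<\kappa(|p_1|-r).$$
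Define
$$u(p)=-te\ \text{ for }|p|=r,\qquad u(tp_1)=tq_1,\qquad u(p_1)=q_1 .$$
These data are $\kappa$-Lipschitz. By Kirszbraun's theorem [7] they extend to a $\kappa$-Lipschitz map $u$ on $\mathcal E$, which defines $\mathcal M_3$.

Let $u_1$ equal $u$ for $|p|\le r$ and $-te$ elsewhere. Let $u_2$ equal $-te$ for $|p|\le r$ and $u$ elsewhere. Splitting segments at the sphere shows that both maps are nonexpansive. They define $\mathcal M_1$ and $\mathcal M_2$, which contain the points $tz_1$ and $z_1$ of $\Omega$, respectively. No point with $q=-te$ lies in $K$, and the assertion follows. ∎

We now construct center surfaces under (S).

**Lemma 2.3.** *Assume* (S).

(1) *For every $z=(p;q)\in K$ and $q'\in\operatorname{cl}W$, there is $p'\in K_{q'}$ with $|p'-p|\le|q'-q|$.*

(2) *If $\bar z=(\bar p;\bar q)\in K$ and $\bar q\notin W$, then $Q(z-\bar z)<0$ for all $z\in\Omega$.*

*Proof:* (1) It suffices to treat $q'\in W$; the general case follows by taking a convergent subsequence. Let $p'$ be the point of $K_{q'}$ nearest to $p$. Put $a=p'-p$ and $z'=(p';q')$. We may assume $a\ne0$.

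We have $\langle a,p''-p'\rangle\ge0$ for $p''\in K_{q'}$, with strict inequality when $(p'';q')\in\Omega$. Hence the affine set
$$\{(p'';q'):\langle a,p''-p'\rangle=0\}$$
misses $\Omega$. By the Hahn–Banach theorem it lies in a hyperplane that misses $\Omega$. Thus $z'\in\partial\Omega$ has an inner normal $w=(\lambda a;b)$.

Since $q'\in W$, there is a point $z''=(p'';q')\in\Omega$. From $[w,z''-z']>0$ we get $\lambda>0$, and we scale so that $\lambda=1$. From $Q(z''-z')\ge0$ and (2) we get $|b|\le|a|$. Therefore
$$0\le[w,z-z']=-|a|^2-\langle b,q-q'\rangle\le-|a|^2+|a|\,|q-q'| .$$

(2) Choose $b$ with $\langle b,q-\bar q\rangle>0$ for all $q\in W$. Then $w=(0;-b)$ is an inner normal at $\bar z$ with $Q(w)<0$, and (S) applies. ∎

Let $\beta\ge0$. Call $v:\operatorname{cl}W\to\mathcal E$ *admissible with constant $\beta$* if it is nonexpansive, its graph lies in $K$, and
$$Q(h-z)\le2|p|^2+\beta\quad\text{for all }h\text{ in the graph and all }z=(p;q)\in K. \tag{3}$$
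By (F3), a convex combination of admissible maps is admissible, with the same combination of their constants.

**Lemma 2.4.** *Assume* (S). *Let $A\subset K$ be a nonempty finite set with $Q(h-h')\le0$ for all $h,h'\in A$. Let $R$ be the largest value of $|p|$ on $A$. Then $A$ lies in the graph of an admissible map with constant $2R^2$.*

*Proof:* Put $c(z)=2|p|^2+2R^2$. Consider the sets $H$ with $A\subset H\subset K$ and
$$Q(h-h')\le0,\qquad Q(h-z)\le c(z)\qquad(h,h'\in H,\ z\in K).$$
The set $A$ is one of them. By Zorn's lemma there is a maximal one, $H$. It suffices to show that $H$ has a point over each $q\in\operatorname{cl}W$.

Let $\{(z_i,c_i)\}$ be the family of all pairs $(h,0)$ with $h\in H$ and all pairs $(z,c(z))$ with $z\in K$. Any two members satisfy
$$Q(z_i-z_j)\le c_i+c_j. \tag{4}$$
Fix $q\in\operatorname{cl}W$. The set $K_q$ is closed and convex, and it is nonempty by Lemma 2.3. The functions $f_i(p)=Q((p;q)-z_i)-c_i$ are convex and coercive.

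Suppose that finitely many of the inequalities $f_i\le0$ have no common solution in $K_q$. The maximum of these $f_i$ then has a positive minimum on $K_q$. By the theorem of the alternative for convex inequalities [16, Theorem 21.1], some convex combination $\sum\lambda_if_i$ is positive on $K_q$. Put $\hat z=\sum\lambda_iz_i\in K$. For $h=(p;q)$, (4) gives
$$\sum_i\lambda_if_i(p)=Q(h-\hat z)+\frac12\sum_{i,j}\lambda_i\lambda_jQ(z_i-z_j)-\sum_i\lambda_ic_i\le Q(h-\hat z).$$
By Lemma 2.3 (1), the right side is nonpositive for some $p\in K_q$. This is a contradiction.

By compactness, some $p\in K_q$ satisfies all the inequalities $f_i(p)\le0$. The maximality of $H$ gives $(p;q)\in H$. ∎

**Lemma 2.5.** *Assume* (S). *Let $H$ be the graph of an admissible map with constant $\beta$, and let $z_0\in\Omega$. Then $\{h\in H:Q(h-z_0)\ge0\}$ is compact and lies over $W$. It is contained in a ball depending only on $\Omega$, $z_0$ and $\beta$.*

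*Proof:* The set is closed, and it lies over $W$ by Lemma 2.3 (2). Write $z_0=(p_0;q_0)$, and choose $r>0$ with $z_0+\zeta\in\Omega$ whenever $\|\zeta\|\le r$. Given $h$ in the set, choose $\zeta$ with $\|\zeta\|=r$ and $[h-z_0,\zeta]=-r\|h-z_0\|$. By (3),
$$2r\|h-z_0\|-r^2\le Q(h-z_0-\zeta)\le2(|p_0|+r)^2+\beta .\qquad∎$$

**Lemma 2.6.** *Assume* (S). *There is an admissible map $v_*$ with the following property. For every admissible $v$ and every $t\in(0,1]$, the graph of $(1-t)v+tv_*$ over $W$ is a center surface.*

*Proof:* Let $q,q'$ be distinct points of $W$. Choose $(p;q)\in\Omega$, and then $p'$ by Lemma 2.3 (1). After moving $p$ slightly towards $p'$ if necessary, we have $|p-p'|<|q-q'|$. Lemma 2.4 gives an admissible $v$ with
$$(v(q);q)\in\Omega,\qquad |v(q)-v(q')|<|q-q'|. \tag{5}$$
For fixed $v$, the pairs $(q,q')$ satisfying (5) form an open set. By Lindelöf's theorem there is a sequence of admissible maps $v_k$, with constants $\beta_k$, such that each pair of distinct points of $W$ satisfies (5) for some $v_k$.

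Fix $q_0\in W$. Choose $\lambda_k>0$ with $\sum\lambda_k=1$ and $\sum\lambda_k(\beta_k+|v_k(q_0)|)<\infty$. The series $v_*=\sum\lambda_kv_k$ converges locally uniformly. Its sum is admissible, by Jensen's inequality and because $K$ is closed and convex.

Both conditions in (5) pass to a convex combination of admissible maps if one term with positive weight satisfies them. Thus $v_*$, and every map $(1-t)v+tv_*$, satisfies (5) for all pairs. The graph of such a map over $W$ lies in $\Omega$ and meets a monotone set at most once. By Lemmas 2.5 and 2.1, it meets every strictly feasible maximal monotone set. ∎

The last lemma determines the topology of the feasible set. An *open cell* is an open subset of $\mathcal E$ homeomorphic to $\mathcal E$.

**Lemma 2.7.** *Assume* (S). *Let $u:\mathcal E\to\mathcal E$ be nonexpansive, and suppose that $U=\{p:(p;u(p))\in\Omega\}$ is nonempty. Every compact set $P\subset U$ lies in an open cell whose closure is a compact subset of $U$.*

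*Proof:* After a translation, $0\in\Omega$ and $u(0)=0$. Let $\gamma$ be the gauge of $\Omega$. It is nonnegative, sublinear and $L$-Lipschitz for some $L>0$, and $\Omega=\{\gamma<1\}$. We take subgradients with respect to $[\cdot,\cdot]$, so that
$$\partial\gamma(z)=\{w:[w,\cdot]\le\gamma,\ [w,z]=\gamma(z)\}.$$
This is a nonempty compact convex set, and its elements satisfy $\|w\|\le L$. We first note that
$$\gamma(z)^2Q(w)\ge0\quad\text{if }Q(z)\ge0\text{ and }w\in\partial\gamma(z). \tag{6}$$
Indeed, if $\gamma(z)>0$, then $-w$ is an inner normal at $\bar z=z/\gamma(z)$. Since $0\in\Omega$ and $Q(0-\bar z)\ge0$, (2) applies.

Choose $s\in(0,1)$ with $\gamma(p;u(p))<s$ on $P$. Mollify $u$ and subtract the value at $0$. This gives a smooth nonexpansive map $\tilde u$ with $\tilde u(0)=0$, as close to $u$ as we wish uniformly on $\mathcal E$. Put $z(p)=(p;\tilde u(p))$, so that $Q(z(p))\ge0$. Take $\tilde u$ so close to $u$ that $\gamma(z(p))<s$ on $P$, and that $\gamma(z(p))\le s$ implies $p\in U$. Define
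$$\phi(p)=\gamma(z(p))^2+\epsilon\,Q(z(p))+\delta|p|^2,\qquad\delta=\epsilon^2/L^2,$$
where $\epsilon>0$ is so small that $\phi\le s^2$ on $P$. All three terms are nonnegative. Hence $D=\{\phi\le s^2\}$ is compact and $P\subset D\subset U$.

We show that $\phi$ has a descent direction at every $p\ne0$. Write $z=z(p)$, $\gamma=\gamma(z)$ and $J=\tilde u'(p)$. The directional derivative of $\phi$ is
$$\phi'(p,\xi)=2\max_{g\in G}\,[g,(\xi;J\xi)],\qquad G=\gamma\,\partial\gamma(z)+\epsilon z+\delta(p;0).$$
Let $g=\gamma w+\epsilon z+\delta(p;0)\in G$. Using (6), $[w,z]=\gamma$ and $\delta L=\epsilon\sqrt\delta$, we obtain
$$\begin{aligned}
Q(g)&=\gamma^2Q(w)+2\epsilon\gamma^2+2\delta\gamma\,[w,(p;0)]+\epsilon^2Q(z)+(2\epsilon\delta+\delta^2)|p|^2\\
&\ge2\epsilon\bigl(\gamma^2-\gamma\sqrt\delta\,|p|+\delta|p|^2\bigr)>0 .
\end{aligned}$$
Thus $g=(g_1;g_2)$ has $|g_1|>|g_2|$. Since $J$ has norm at most one, $g_1-J^Tg_2\ne0$. The compact convex set $\{g_1-J^Tg_2:g\in G\}$ can therefore be strictly separated from $0$. This gives $\xi$ with $\phi'(p,\xi)<0$.

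Choose $r>0$ so that the open ball $B=\{|p|<r\}$ has its closure in $U$. The set $D'=D\cap\{\phi\ge\delta r^2\}$ is compact and misses $0$. The function $\phi'(p,\xi)$ is sublinear in $\xi$ and upper semicontinuous in $p$ [16, Corollary 24.5.1]. So we can cover $D'$ by finitely many open sets $O_j\subset U$, with vectors $\xi_j$ such that $\phi'(\cdot,\xi_j)\le-1$ on $O_j$. Choose smooth $\chi_j\ge0$ with compact support in $O_j$ and $\sum\chi_j=1$ on $D'$.

The flow $\psi_t$ of the vector field $\sum\chi_j\xi_j$ consists of diffeomorphisms of $U$. Along each orbit, the locally Lipschitz function $\phi$ is nonincreasing. It decreases at rate at least one while the orbit is in $D'$. Hence at time $T=s^2$ every orbit starting in $D$ satisfies $\phi<\delta r^2$, and so lies in $B$. The set $\psi_T^{-1}(B)$ is the required cell. ∎

We can now prove the theorems.

**The Proof of Theorem 1.2.**

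Assume (iv). Lemma 2.6 gives (i). For (iii), note that $\mathcal M\cap\Omega$ is homeomorphic to the set $U$ of Lemma 2.7. Applying that lemma repeatedly writes $U$ as an increasing union of open cells. By Brown's theorem [1], such a union is homeomorphic to $\mathcal E$. Clearly (iii) implies (ii).

If (iv) fails, take the sets of Lemma 2.2. Then $\mathcal M_3\cap\Omega$ is the disjoint union of two nonempty relatively closed sets, so (ii) fails. A center surface would meet $\mathcal M_1$ and $\mathcal M_2$, and hence would meet $\mathcal M_3$ twice. So (i) fails. ∎

**The Proof of Theorem 1.3.**

(1) Clearly (a) implies (b). Under (c), $H$ is the graph of a nonexpansive map on $W$ and meets each monotone set at most once. Lemma 2.1 then gives (a).

Assume (b). Testing with the affine sets $\{q=q_0\}$, $q_0\in W$, shows that $H$ projects onto $W$. By (F2), distinct points of $H$ satisfy $Q(h-h')<0$. It remains to prove compactness. Let $z_0\in\Omega$, and let $h_k\in H$ satisfy $Q(h_k-z_0)\ge0$.

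Suppose first that, along a subsequence, $\|h_k\|\to\infty$ and $h_k/\|h_k\|\to d$. For each $h\in H$ we have
$$Q(h_k-z_0)\ge0\ge Q(h_k-h).$$
Dividing by $\|h_k\|^2$ gives $Q(d)=0$. Subtracting the two outer terms and dividing by $\|h_k\|$ gives
$$[d,h-z_0]\ge0\quad\text{for all }h\in H. \tag{7}$$
Choose $z_1\in\Omega$ with $[d,z_1-z_0]<0$. By (F2), some affine maximal monotone set contains the line $z_1+\mathbb Rd$. It contains a point $h\in H$ by (b). For all real $t$,
$$0\le Q(h-z_1-td)=Q(h-z_1)-2t[d,h-z_1].$$
Hence $[d,h-z_1]=0$, which contradicts (7).

So the sequence is bounded. Let $\bar h$ be an accumulation point. Then $Q(\bar h-z_0)\ge0$, and $Q(\bar h-h)\le0$ for all $h\in H$. By (F3) there is $z_1\in\Omega$ with $Q(\bar h-z_1)>0$. By (F2), some strictly monotone affine maximal monotone set contains $\bar h$ and $z_1$. It contains a point $h\in H$, and $Q(\bar h-h)\le0$ forces $\bar h=h$. This proves (c).

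(2) The "if" part is Definition 1.1. For the converse, let $A=\{(p_i;q_i)\}$ consist of one point of $\Omega$, or of two points of $\Omega$ whose difference has $Q<0$. We claim that $A$ lies in a center surface.

By Theorem 1.2, (S) holds; let $v_*$ be as in Lemma 2.6. For small $t>0$, the points
$$\Bigl(\frac{p_i-tv_*(q_i)}{1-t};\,q_i\Bigr)$$
satisfy the same conditions as $A$. By Lemma 2.4 they lie in the graph of an admissible $v$. The graph of $(1-t)v+tv_*$ over $W$ is a center surface containing $A$.

Now let $N$ meet every center surface exactly once. It is nonempty, and it is monotone by the claim for two points. Extend it to a maximal monotone set $\mathcal M$. Each $z\in\mathcal M\cap\Omega$ lies in some center surface $H$, and then $\emptyset\ne N\cap H\subset\mathcal M\cap H=\{z\}$. Thus $N=\mathcal M\cap\Omega$. ∎

**The Proof of Theorem 1.4.**

Suppose that $X+C=X$ and $Y+C^*=Y$. A functional $\langle a,x\rangle+\langle b,y\rangle$ that is bounded below on $X\times Y$ has $a\in C^*$ and $b\in C$. Hence (S) holds vacuously.

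Conversely, assume (S). Say that $a$ *supports* $X$ at $\bar x\in\partial X$ if $\langle a,x-\bar x\rangle>0$ on $X$, and likewise for $Y$. We claim that $\langle a,b\rangle\ge0$ whenever $a$ supports $X$ at $\bar x$ and $b$ supports $Y$ at $\bar y$. Otherwise (S) gives
$$\langle x-\bar x,y-\bar y\rangle<0\quad\text{on }X\times Y. \tag{8}$$
Fix a ball in $X$ with center $x_0$ and radius $r$. By (8), $b'=\bar x-x_0$ supports $Y$ at $\bar y$.

Since $n\ge2$, small spheres about $\bar x$ are connected. They meet both $X$ and its complement. So there is $x'\in\partial X$ with $0<|x'-\bar x|<r$. Let a unit vector $a'$ support $X$ at $x'$. Then $\langle a',x_0-x'\rangle\ge r$, and hence $\langle a',b'\rangle<0$. Applying (S) at $(x',\bar y)$ gives
$$\langle x-x',y-\bar y\rangle<0\quad\text{on }X\times Y. \tag{9}$$
Let $x\to x'$ in (8) and $x\to\bar x$ in (9). We obtain $\langle x'-\bar x,y-\bar y\rangle=0$ on the open set $Y$. This contradicts $x'\ne\bar x$ and proves the claim.

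Let $C$ be the closed convex cone generated by the vectors supporting $Y$, with $C=\{0\}$ if there are none. An open convex set is the intersection of its open supporting half-spaces. Thus $Y+C^*=Y$, and the claim gives $X+C=X$. ∎

**The Proof of Theorem 1.5.**

Let $Z=\{z\in K:Q(z)=0\}$, so that the solution set of (1) is $\mathcal M\cap Z$. For $h,h'\in Z$,
$$Q(h-h')=-4\,Q\Bigl(\frac{h+h'}2\Bigr)\le0. \tag{10}$$

Suppose that every strictly feasible problem is solvable. By (F3), $Q>0$ on $\Omega$. By (F2), some strictly monotone, maximal monotone set contains $0$ and a point of $\Omega$. Its only point with $Q=0$ is $0$, so $0\in K$. If (S) failed, the strictly monotone set $\mathcal M_3$ of Lemma 2.2 would contain two points of $Z$, contrary to (10). Hence $\Omega$ admits centers.

Conversely, assume that $0\in K$ and that (S) holds. Lemma 2.4 with $A=\{0\}$ gives an admissible map $v_0$ with constant $0$. By (3) with $z=0$, its graph lies in $Z$. By (10), $Z$ has at most one point over each $q$, so the graph equals $Z$. Lemmas 2.5 and 2.1 show that $\mathcal M\cap Z$ is nonempty, compact, and lies over $W$.

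(i) For two solutions $h,h'$, monotonicity and (10) give $Q(h-h')=0$. Thus $Q$ vanishes on the segment between them, and the segment lies in $Z$. A nonexpansive map that preserves the distance between two points is affine on the segment joining them. So the segment also lies in $\mathcal M$.

(ii) Let $v_*$ be as in Lemma 2.6, with constant $\beta$. Let $H(\mu)$ be the graph of $v_\mu=(1-\mu)v_0+\mu v_*$ over $W$. It is a center surface for $0<\mu\le1$. Since $v_\mu$ is admissible with constant $\beta\mu$, (3) with $z=0$ gives $Q(z(\mu))\le\beta\mu$.

By Lemma 2.5, applied at a point of $\mathcal M\cap\Omega$, the points $z(\mu)$ are bounded. As $\mu\to\bar\mu\in[0,1]$, every accumulation point lies in $\mathcal M$ and in the graph of $v_{\bar\mu}$. By the same lemma it lies over $W$. For $\bar\mu>0$ it is therefore $z(\bar\mu)$, which proves continuity. For $\bar\mu=0$ it is a solution.

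(iii) Write $z(\mu)=(p;q)$, and let $(\hat p;\hat q)$ be any solution. Then
$$|v_0(q)-\hat p|\le|q-\hat q|\le|p-\hat p|,$$
so $\langle p-v_0(q),p-\hat p\rangle\ge0$. Since $(1-\mu)(p-v_0(q))+\mu(p-v_*(q))=0$, it follows that
$$\langle p-v_*(q),p-\hat p\rangle\le0. \tag{11}$$
Let $(p';q')$ and $(p'';q'')$ be accumulation points as $\mu\searrow0$. Pass to each of these limits in (11), with the other point as $(\hat p;\hat q)$, and add. This gives
$$|p'-p''|^2\le\langle v_*(q')-v_*(q''),p'-p''\rangle .$$
Together with the monotonicity of $\mathcal M$, it yields
$$|q'-q''|\le|p'-p''|\le|v_*(q')-v_*(q'')|.$$
Both $q'$ and $q''$ lie in $W$, where $v_*$ satisfies (5). Hence $q'=q''$ and $p'=p''$. ∎

## 3 Concluding Remarks.

The theorems cover several kinds of regions besides products of cones.

- The bounded region $\{|x+y|+|x-y|<2\}$ admits centers. Its section $x+y=0$ satisfies Theorem 1.3 (c). For $n=1$ the region is a square, so Theorem 1.4 needs $n\ge2$. By contrast, no bounded region with a differentiable boundary admits centers. Such a region has an inner normal $w$ with $Q(w)<0$, and the open half-space of directions entering the region there contains a direction with $Q>0$.

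- A nonempty polyhedron $\{Ax+By>c\}\subset\mathbb R^n\times\mathbb R^n$ admits centers whenever $AB^T$ is copositive. By Farkas' lemma, each supporting pair is $(A^T\lambda,B^T\lambda)$ with $\lambda\ge0$, so (S) is vacuous.

- Let $\Gamma$ be a nonexpansive map of the unit sphere of $\mathcal E$ into itself, and put
$$K_\Gamma=\{(p;q):\langle\Gamma(s),p\rangle\ge\langle s,q\rangle\text{ whenever }|s|=1\}.$$
Taking $s$ in the direction of $q$ shows that $Q\ge0$ on $K_\Gamma$. The vectors $(\Gamma(s);s)$ have pairwise nonnegative products $[\cdot,\cdot]$, and every inner normal lies in the closed convex cone they generate. Thus Theorem 1.5 gives solvability and convergent trajectories whenever $K_\Gamma$ has interior points. Graphs of such maps $\Gamma$ appear in pseudo-hyperbolic geometry as non-negative spheres [17]. Muñoz, Paat and Serrano [14] proved that every full dimensional convex set that is maximal subject to $|p|\ge|q|$ has the form $K_\Gamma$. So on every full dimensional convex set that is maximal subject to $\langle x,y\rangle\ge0$, all strictly feasible maximal monotone complementarity problems are solvable.

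The description of centers as minimizers in [18] has a counterpart for every center surface $H$. Put
$$\Phi(z)=\sup_{h\in H}\bigl(Q(h)-2[z,h]\bigr),$$
which is Fitzpatrick's function [4] up to a change of sign in $y$. It is convex, and it is finite on $\Omega$ by Theorem 1.3. If $H$ is the graph of $v$, then $Q(z)+\Phi(z)\ge|p-v(q)|^2$ on $\Omega$, and $Q+\Phi=0$ on $H$. The center is therefore the unique minimizer of $\langle x,y\rangle+\Phi(x,y)$ over $\mathcal M\cap\Omega$.

Convexity cannot be dropped from Theorem 1.2. For any nonempty open set $U\subset\mathcal E$, the region $\{x+y\in U\}$ has the center surface $\{x+y=u_0\}$ with $u_0\in U$. By (F1), its intersection with each maximal monotone set is homeomorphic to $U$, which may be disconnected.

Our construction proves existence and gives no complexity bound. We also leave open whether every convex region that admits centers is foliated by center surfaces, as the weighted centers foliate the product of two open orthants.
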